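# Online Learning With Arbitrary Prior Information: The Exact Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that knows neither the size of the comparison point nor the size of the gradients must accept a penalty in its regret bound. Cutkosky and Boahen (2017) located the resulting trade-off for one family of penalties, up to constants in an exponent. They asked which conditions on the gradients let an adversary force exponential regret. We determine the trade-off for every penalty that depends on the history of gradient norms, is bounded away from zero, and does not decrease over time. Infinite penalties are allowed, so this covers every kind of prior information about the norms.

We prove a lower bound for each individual norm sequence and construct an algorithm that meets it on all sequences at once. The only losses are a factor $1+\varepsilon$ on the norm of the comparison point and an additive term of the size incurred when the gradient bound is known. This yields a formula for the exponential penalty under any promise about the norms, and the sharp constant in the Cutkosky–Boahen frontier. It also shows that, for $\sqrt T\log T$ regret, not knowing the gradients' growth rate squares the optimal penalty.

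## 1 Problem Definition and Prior Work

A learner deployed on a stream of data has to start predicting before it can measure the stream. In online convex optimization it chooses $w_t$ in round $t$, then sees a convex loss $\ell_t$, and is judged against each fixed point $u$ by
$$R_T(u)=\sum_{t=1}^T \ell_t(w_t)-\ell_t(u).$$
Write $L_t$ for the largest gradient norm in the first $t$ rounds.

A bound on $\|u\|$ is enough to tune an adaptive gradient method (Duchi et al., 2011). Knowing $L_T$ gives regret $O(L_T+\|u\|L_T\sqrt{T\log(1+T\|u\|)})$ (McMahan and Orabona, 2014; Orabona and Pál, 2016). With neither, this is impossible (Cutkosky and Boahen, 2016). Cutkosky and Boahen (2017) showed that a term $k\|u\|L_T\sqrt T\log^\gamma(1+T\|u\|)$, with $\gamma\in(1/2,1]$, comes with a penalty exponential in $(\rho/k^2)^{1/(2\gamma-1)}$, where $\rho=\max_t L_t/L_{t-1}$. At $\gamma=1$ the exponent is $\rho/(576k^2)$ in their lower bound and $5\rho/k^2$ in the guarantee of their algorithm FreeRex.

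Later work found other penalties. Cutkosky (2019) pays $L_T\sqrt T+L_T\|u\|^3$, and Mhammedi and Koolen (2020) show that the cube is necessary. Cutkosky and Mhammedi (2024) pay $L_T^2+\|u\|^2$, or another pair of convex conjugates, with upper and lower bounds that agree up to logarithms. Further algorithms and refinements appear in Jacobsen and Cutkosky (2022), Zhang et al. (2024), Zhao et al. (2026) and Grand-Clément et al. (2026).

Each of these results concerns a particular family of penalties. They leave open a question from the conclusion of Cutkosky and Boahen (2017): exactly which conditions allow exponential regret to be forced, and how should an algorithm interpolate between benign and hostile conditions?

We answer this for all conditions on the gradient norms. To each penalty and each norm sequence we attach the value $\Gamma_T$ of a deterministic scalar problem. Theorem 3 shows that every algorithm suffers regret $\Gamma_T(\|u\|)$ on that norm sequence. Theorem 4 gives an algorithm that pays only the penalty, $\Gamma_T((1+\varepsilon)\|u\|)$, and the usual regret for a known gradient bound. Since the constant on $\Gamma_T$ is one, we can compute exponential penalties with the correct constant in the exponent (Theorems 5 and 7).

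## 2 Notation and Setup

The domain is a nontrivial real Hilbert space. By the standard subgradient reduction we take $\ell_t(w)=g_t\cdot w$. Put
$$a_t=\|g_t\|,\qquad L_t=\max_{s\le t}a_s,\qquad V_t=\sum_{s\le t}a_s^2,\qquad L_0=0.$$
We write $\mathbf a=(a_1,\dots,a_T)$ and $\mathbf a_{<t}=(a_1,\dots,a_{t-1})$. A colon denotes a sum, as in $q_{1:T}=\sum_{t\le T}q_t$. We set $x_+=\max(x,0)$ and $0\cdot\infty=0$. For a randomized algorithm, regret means expected regret on a fixed gradient sequence, and predictions are assumed integrable.

**Definition 1.** A *penalty* is a map $\Pi$ from finite norm sequences to $[1,\infty]$ whose value does not decrease when a term is appended. Write $\Pi_t=\Pi(a_1,\dots,a_t)$. An algorithm *obeys* $\Pi$ if $R_T(0)\le L_T\Pi_T$ for every $T$ and every gradient sequence.

The lower limit $1$ only fixes the unit of length. The bounds in Section 1 correspond to penalties such as $\exp(\rho/k^2)$, $\sqrt T$ and $1+L_T$. To encode prior information, set $\Pi=\infty$ on the sequences that it rules out. We assume no continuity, convexity or scale invariance. Results without an immediate proof are proved in the appendix.

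## 3 A Lower Bound for Every Penalty

### 3.1 The largest safe prediction

Suppose a learner has gained $m$ before round $t$. A gradient of norm $b>L_{t-1}$ aligned with $w_t$ would leave it with $R_t(0)=b\|w_t\|-m$. To obey $\Pi$, it must therefore keep $\|w_t\|$ at or below
$$f_t(m)=\inf_{b>L_{t-1}}\left[\Pi(\mathbf a_{<t},b)+\frac mb\right].\tag{1}$$
This threat of one large gradient is the device of Cutkosky and Boahen (2016, 2017). It restrains the learner whether or not it is carried out. We let the adversary choose how much drift toward $u$ to supply in each round, so that it can favor the rounds in which the restraint is tightest.

**Definition 2.** A *schedule* for $\mathbf a$ is a vector $q$ with $0\le q_t\le a_t$. Set $m_0=0$ and $m_t=m_{t-1}+q_tf_t(m_{t-1})$. For $z\ge0$ define
$$\Gamma_T(z)=\sup_q\ (z\,q_{1:T}-m_T)=\sup_q\sum_{t=1}^Tq_t\big(z-f_t(m_{t-1})\big).$$

The function $\Gamma_T$ depends on $\Pi$ and $\mathbf a$. It is nondecreasing and satisfies $0\le\Gamma_T(z)\le zTL_T$.

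### 3.2 The bound

**Theorem 3.** *Let a possibly randomized algorithm obey $\Pi$. For every norm sequence $\mathbf a$ and every $u$, there are gradients with $\|g_t\|=a_t$ on which*
$$R_T(u)\ge\Gamma_T(\|u\|).$$
*Suppose in particular that an algorithm guarantees $R_T(u)\le L_T\Pi_T+F(\mathbf a,\|u\|)$, where $F\ge0$, $F(\cdot,0)=0$, and $F$ does not decrease when $\mathbf a$ is extended. Then $F(\mathbf a,z)\ge\Gamma_T(z)-2zL_T$ for all $\mathbf a$ and $z$.*

**Proof.** Write $u=z\mathbf e$ with $\|\mathbf e\|=1$ and $z\ge 0$, and fix a schedule with $m_T<\infty$. Draw $g_t\in\{\pm a_t\mathbf e\}$ independently with mean $-q_t\mathbf e$. Let $G_t=-\mathbb E\sum_{s\le t}g_s\cdot w_s$. By independence,
$$G_t=G_{t-1}+q_t\,\mathbb E[w_t\cdot\mathbf e].$$
For $b>L_{t-1}$, apply the guarantee at the origin to $(g_1,\dots,g_{t-1},b\mathbf e)$ and average over the signs. This gives
$$\mathbb E[w_t\cdot\mathbf e]\le\Pi(\mathbf a_{<t},b)+G_{t-1}/b.$$
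By induction $G_t\le m_t$, so $\mathbb E R_T(u)\ge zq_{1:T}-m_T$. The worst of the finitely many sign patterns is at least this bad for every schedule, which proves the first claim.

For the second, let $\tau$ be the last $t\le T$ with $\Pi_t\le z$, or $0$ if there is none. Round $\tau+1$ contributes at most $zL_T$ to $\Gamma_T(z)$. Later rounds have $f_t\ge\Pi_{t-1}>z$ and contribute at most zero. The first claim, applied at time $\tau$, gives $\Gamma_\tau(z)\le zL_T+F(\mathbf a,z)$. ∎

This adversary looks only one jump ahead. One might expect a stronger adversary to make many jumps, taking away the learner's gains each time and forcing it to earn them again. The next section shows that this achieves essentially nothing more.

## 4 Regret Analysis with a Ledger

### 4.1 Withholding gradients

We begin with three known reductions.

- Following Cutkosky and Orabona (2018), we predict $w_t=x_td_t$. The direction $d_t$ comes from projected gradient descent on the unit ball with step size $\sqrt{2/V_t}$. Its regret against any point of the ball is at most $2^{3/2}\sqrt{V_T}$ (see Cutkosky, 2019, Appendix A).
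- Following Cutkosky (2019), we clip the scalar feedback at $L_{t-1}$ and cap the magnitude $x_t$. The proposed magnitude comes from a scalar learner for bounded feedback, given in Lemma 9.
- Following Cutkosky (2020), we withhold feedback that would push the scalar learner further beyond the cap.

In a withheld round the algorithm makes a gain that the scalar learner never sees. We use these gains to pay for clipping errors and to raise the cap. Cutkosky and Mhammedi (2024) also offset clipping errors with negative regret terms, which they obtain from an added regularizer.

### 4.2 Paying for jumps

It is tempting to set the cap to $f_t(m)$, where $m$ is the total withheld gain. But a small jump could then consume gains that took a great deal of drift to earn. We therefore record how each gain was earned, and limit what a jump can consume.

The *ledger* holds one entry for each withheld round $s$. The entry has an *amount*, initially the withheld feedback, and a *price* $D_s$, the cap in that round. Its *value* is amount times price. Using the amounts at the start of round $t$, define
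$$\operatorname{top}_t(\mu)=\max\Big\{\sum_s c_sD_s:\ 0\le c_s\le\text{amount of entry }s,\ \ \sum_sc_s\le\mu\Big\}.$$

> **Algorithm 1 (Ledger).** Input: a penalty $\Pi$ and $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/4$, $\theta=1-\eta$ and $K=8\eta^{-2}\log(4/\eta)$. Start with an empty ledger. In round $t$:
>
> 1. Get $d_t$ from the direction learner and $\hat x_t\ge0$ from the scalar learner.
> 2. Set $D_t=\inf_{b>L_{t-1}}\left[\theta\,\Pi(\mathbf a_{<t},b)+\operatorname{top}_t(Kb)/b\right]$ and $x_t=\min(\hat x_t,D_t)$. Play $w_t=x_td_t$.
> 3. Pass $g_t$ to the direction learner. Let $r_t=-g_t\cdot d_t$, and let $\bar r_t$ be $r_t$ clipped to $[-L_{t-1},L_{t-1}]$.
> 4. Delete from the ledger amounts $c_s$ that attain $\operatorname{top}_t(K(L_t-L_{t-1}))$.
> 5. If $\hat x_t>D_t$ and $\bar r_t>0$, add an entry with amount $\bar r_t$ and price $D_t$, and send $\tilde r_t=0$ to the scalar learner. Otherwise send $\tilde r_t=\bar r_t$.

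**Theorem 4.** *For every penalty $\Pi$, Algorithm 1 obeys $\Pi$. For all $T$, all $u$ and all gradient sequences,*
$$R_T(u)\le L_T\Pi_T+\Gamma_T\big((1+\varepsilon)\|u\|\big)+6\|u\|\sqrt{V_T\Lambda}+\|u\|L_T(12\Lambda+K),$$
*where $\Lambda=\log(e+128\,T^5\|u\|/\varepsilon)$.*

For fixed $\varepsilon$, the last two terms are $O(\mathcal B_T(u))$, where
$$\mathcal B_T(u)=\|u\|\sqrt{V_T\log(e+T\|u\|)}+\|u\|L_T\log(e+T\|u\|).$$
This is the usual regret of a learner that is told $L_T$ in advance (Cutkosky and Orabona, 2018). The implied constant does not depend on $\Pi$. So once the penalty is chosen, there is no further trade-off between norm sequences or between comparison points, beyond the factor $1+\varepsilon$ and this remainder.

The proof has two parts. First, all jumps together delete an amount of at most $KL_T$, however many there are. Second, the cap uses only the highest-priced entries, but it falls noticeably below (1) on only a small fraction of the remaining ledger. The rest of the ledger gives a schedule for Definition 2.

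## 5 Optimal Penalties

Throughout this section $\gamma>1/2$ and $k>0$.

### 5.1 When exponential regret can be forced

A *promise* is a set $\mathcal C$ of finite norm sequences that is closed under taking prefixes. Let $X_k(\mathcal C)$ be the infimum of the $X\ge1$ for which some algorithm guarantees
$$R_T(u)\le k\|u\|L_T\sqrt T\log^\gamma(1+T\|u\|)+XL_T\tag{2}$$
for all $u$ whenever $\mathbf a\in\mathcal C$. Define the *threat* in round $t$ by
$$h_t=\sup\{b>L_{t-1}:(\mathbf a_{<t},b)\in\mathcal C\},$$
with $h_t=0$ if the set is empty, and put
$$\xi_k(\mathcal C)=\sup_{\mathbf a,\,q}\left[\left(\frac{q_{1:T}}{kL_T\sqrt T}\right)^{1/\gamma}-\sum_{t=1}^T\frac{q_t}{h_t}-\log T\right].$$
The supremum is over $\mathbf a\in\mathcal C$ of any length with $L_T>0$, and over schedules with $q_t=0$ whenever $h_t=0$. We read $0/0$ and $q/\infty$ as $0$.

**Theorem 5.** *For $0<k'<k<k''$ there is a constant $c=c(\gamma,k',k,k'')$ such that, for every promise $\mathcal C$,*
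$$\xi_{k''}(\mathcal C)-c\ \le\ \log X_k(\mathcal C)\ \le\ \xi_{k'}(\mathcal C)_++c .$$

Exponential regret is thus governed by how much gradient can arrive in rounds where a large jump is *possible*. The next corollary evaluates the formula for four promises. Conditions involving a ratio apply only when $L_{t-1}>0$.

**Corollary 6.**

1. *If only $T\le N$ is promised, then $\log X_k\sim(\sqrt N/k)^{1/\gamma}$ as $N\to\infty$.*
2. *If $L_t/L_{t-1}\le\rho$ is promised, then as $\rho\to\infty$,*
$$\log X_k\sim\Big(1-\frac1{2\gamma}\Big)\Big(\frac{\rho}{2\gamma k^2}\Big)^{1/(2\gamma-1)}.$$
3. *If $\gamma=1$ and $L_t/L_{t-1}\le\max(1,\alpha\sqrt t)$ is promised, then $X_k$ is finite for $\alpha<k$ and infinite for $\alpha>k$.*
4. *Suppose $L_t$ may increase, by any amount, only in a given set of rounds $J\ni1$. Let $\alpha=\limsup_T|J\cap[1,T]|/(\sqrt T\log^\gamma T)$. Then $X_k$ is finite for $\alpha<k$ and infinite for $\alpha>k$.*

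Parts 3 and 4 show that unbounded jumps can be compatible with a constant penalty.

### 5.2 The sharp frontier in $k$ and $\gamma$

We now promise nothing and use the penalty of Cutkosky and Boahen (2017), with a free constant $\kappa>0$:
$$\mathcal E_T=\max_{t\le T,\ L_{t-1}>0}\ \frac{L_{t-1}^2}{V_{t-1}}\exp\left[\Big(\frac{L_t}{\kappa L_{t-1}}\Big)^{1/(2\gamma-1)}\right].$$
An empty maximum is $0$.

**Theorem 7.** *The guarantee*
$$R_T(u)\le k\|u\|L_T\sqrt T\log^\gamma(1+T\|u\|)+CL_T(1+\mathcal E_T)\tag{3}$$
*is attainable for some constant $C$ if $\kappa<2\gamma k^2$. It is attainable for no $C$ if $\kappa>2\gamma k^2$, even when $L_{t-1}^2/V_{t-1}$ is replaced by $1$. For $\kappa<2\gamma k^2$ one can also guarantee*
$$R_T(u)\le O(\mathcal B_T(u))+k^2\|u\|L_T\log^{2\gamma}(1+T\|u\|)+L_T(1+\mathcal E_T).\tag{4}$$

Bound (4) shows that $k$ and $\gamma$ need not enter the $\sqrt T$ term. They can be confined to a term that is polylogarithmic in $T$.

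Comparing Theorem 7 with part 2 of Corollary 6 gives the cost of adapting to $\rho$: the exponent is multiplied by $2\gamma/(2\gamma-1)$. At $\gamma=1$, the best exponent is $\rho/(4k^2)$ for a learner that is told $\rho$. For a bound that holds for all $\rho$ at once, the threshold is $\rho/(2k^2)$.

### 5.3 Polynomial penalties

The same theorems give sharp constants for the trade-offs of Cutkosky (2019) and Cutkosky and Mhammedi (2024).

**Corollary 8.** *The guarantee*
$$R_T(u)\le L_T\sqrt T+cL_T\|u\|^3+O(\mathcal B_T(u))$$
*is attainable for $c>1/3$ and not for $c<1/3$. The guarantee*
$$R_T(u)\le L_T+L_T^2+c\|u\|^2+O(\mathcal B_T(u))$$
*is attainable for $c>1/4$ and not for $c<1/4$.*

For comparison, Theorem 1 of Cutkosky and Mhammedi (2024) has a logarithmic factor on each quadratic term.

## 6 Conclusions

For any penalty on the gradient norms, the cost of obeying it is $\Gamma_T$, up to a factor $1+\varepsilon$ in the argument and the regret for a known gradient bound. In this sense the threat of a single jump, combined with a well-chosen drift schedule, is the only obstruction that missing information creates.

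Three questions remain. First, our constants are sharp where $\Gamma_T$ dominates $\mathcal B_T$, and we have not found the leading constant where the two are comparable. Second, the lower bound randomizes signs, so it does not cover promises about the directions of the gradients. Third, Algorithm 1 stores a growing ledger and solves a scalar minimization that depends on $\Pi$. We make no claim about its running time, and a version with constant memory would be useful.

## Appendix A. Proof of Theorem 4

Write $z=\|u\|$, so that $\Lambda=\log(e+32T^5z/\eta)$. We may assume $L_T>0$ and $\Pi_T<\infty$.

Bounds like the following one are known (Mhammedi and Koolen, 2020). For completeness we give a proof by coin betting, with a grid of rates as in Mhammedi et al. (2019).

**Lemma 9.** *There is a scalar learner with outputs $\hat x_t\ge0$ such that, whenever $|\tilde r_t|\le\min(a_t,L_{t-1})$ for all $t$,*
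$$\sum_{t=1}^T\tilde r_t(z-\hat x_t)\le\eta L_T+3z\sqrt{V_T\Lambda}+5zL_T\Lambda .$$

**Proof.** At the start of each round $s$ with $L_{s-1}>0$, open one account for each integer $j\ge1$. Its rate is $\lambda=2^{-j}/L_{s-1}$ and its initial balance is $c=\eta\lambda L_{s-1}^2/(s(s+1))$. In round $t$ an account stakes $\lambda$ times its balance if $\lambda L_{t-1}\le1/2$, and nothing otherwise. It gains $\tilde r_t$ times its stake. Let $\hat x_t$ be the sum of the stakes, which converges geometrically in $j$. Balances stay positive, and the initial balances sum to at most $\eta L_T$. This settles the case $z=0$.

Let $h=L_{T-1}$, which we may assume is positive, and let $V=\sum_t\tilde r_t^2\le\min(V_T,Th^2)$. Let $s$ be the first round with $L_{s-1}\ge h/T$. Then $\sum_{t<s}\tilde r_t\le h$. Put
$$\lambda^*=\min\big(1/(2h),\sqrt{\Lambda/V}\big)\ge1/(2h\sqrt T).$$
Some account opened in round $s$ has $\lambda\in(\lambda^*/2,\lambda^*]$. It stakes in every round from $s$ to $T$, and it satisfies $\lambda c\ge\eta/(32T^5)$.

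Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its final balance is at least $ce^y$, where $y=\lambda\sum_{t\ge s}\tilde r_t-\lambda^2V$. Hence the regret is at most
$$\eta L_T+zh+z\lambda V+\Big(\frac{zy}\lambda-ce^y\Big)\le\eta L_T+zh+z\lambda V+\frac z\lambda\log\frac z{\lambda c}.$$
The logarithm is at most $\Lambda$. Finally, $\lambda V\le\sqrt{V\Lambda}$ and $\Lambda/\lambda\le4h\Lambda+2\sqrt{V\Lambda}$. ∎

Let $p_t$ be the amount of entry $t$ that remains after round $T$, with $p_t=0$ if round $t$ created no entry.

**Lemma 10.**
$$\sum_{t}r_t(z-x_t)\le\sum_t\tilde r_t(z-\hat x_t)+\sum_tp_t(z-D_t)+\theta L_T\Pi_T+(K+1)zL_T .$$

**Proof.** Let $\delta_t=L_t-L_{t-1}$. Since $|r_t-\bar r_t|\le\delta_t$,
$$r_t(z-x_t)\le\bar r_t(z-x_t)+\delta_tz+\delta_tx_t.$$
If round $t$ creates no entry, then either $x_t=\hat x_t$, or $x_t<\hat x_t$ and $\bar r_t\le0$. In both cases $\bar r_t(z-x_t)\le\tilde r_t(z-\hat x_t)$.

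If round $t$ creates an entry, then $x_t=D_t$ and $\tilde r_t=0$. Split each entry into its remaining and deleted parts. The deleted parts have total amount at most $K\delta_{1:T}=KL_T$ and total value $\sum_t\operatorname{top}_t(K\delta_t)$. So the sum of $\bar r_t(z-x_t)$ over these rounds is at most
$$\sum_tp_t(z-D_t)+KzL_T-\sum_t\operatorname{top}_t(K\delta_t).$$

If $\delta_t>0$, then $b=a_t$ is allowed in the definition of $D_t$. Therefore
$$\delta_tx_t\le\theta\delta_t\Pi_t+\frac{\delta_t}{a_t}\operatorname{top}_t(Ka_t)\le\theta\delta_t\Pi_T+\operatorname{top}_t(K\delta_t).$$
The second inequality follows by scaling a maximizer for $\operatorname{top}_t(Ka_t)$ by $\delta_t/a_t\le1$. When we add these bounds, the $\operatorname{top}$ terms cancel. ∎

The main step turns the remaining ledger into a schedule.

**Lemma 11.**
$$\sum_tp_t(z-D_t)\le\Gamma_T(z/\theta^2)+zL_T\big(4+2\log(1+zT)\big).$$

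**Proof.** Let $M=p_{1:T}$ and $Y_t=\sum_{s\le t}p_sD_s$. The left side is $zM-Y_T$, so we may assume $Y_T<zM\le zTL_T$. Consider only rounds with $p_t>0$. These have $p_t\le a_t$ and $3/4\le\theta\le D_t<\infty$. Call such a round

- *doubling* if $Y_t>2Y_{t-1}$;
- *good* if it is not doubling and $D_t\ge\theta f_t(Y_{t-1})$;
- *bad* otherwise.

*Doubling rounds.* The rounds with $Y_t\le L_T$ have total amount at most $L_T/\theta$. Since $Y_T<zTL_T$, at most $1+\log_2(1+zT)$ doubling rounds have $Y_t>L_T$. So the total amount of the doubling rounds is at most
$$M_0=L_T\big(7/3+\log_2(1+zT)\big).$$

*Bad rounds.* If $t$ is bad, the definition of $D_t$ gives a $b>L_{t-1}$ with
$$\theta\,\Pi(\mathbf a_{<t},b)+\operatorname{top}_t(Kb)/b<\min\big(\theta f_t(Y_{t-1}),\,2D_t\big).$$
Together with (1), this implies
$$\operatorname{top}_t(Kb)<\theta Y_{t-1}\qquad\text{and}\qquad\operatorname{top}_t(Kb)<2bD_t.$$
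The amounts $p_s$ with $s<t$ were all present in the ledger at the start of round $t$. By the second inequality, those with price at least $2D_t/K$ sum to less than $Kb$. By the first, their value is then less than $\theta Y_{t-1}$. Hence
$$\sum_{s<t:\ D_s<2D_t/K}p_sD_s>\eta Y_{t-1}.\tag{5}$$

Define $\pi(v)=1/D_t$ for $v\in(Y_{t-1},Y_t]$. Its integral over this interval is $p_t$, so $\int_0^{Y_T}\pi=M$.

Let $v$ lie in the interval of a bad round $t$. Then $v\le2Y_{t-1}$. By (5), $\pi$ exceeds $K\pi(v)/2$ on a subset of $(0,v]$ of measure at least $\eta v/2$. At least $\eta v/4$ of that measure lies in $[\eta v/4,v]$. Thus
$$\pi(v)\le\frac{8}{\eta Kv}\int_{\eta v/4}^v\pi(v')\,dv'.$$
Integrate over all such $v$ and exchange the order of integration. The total amount of the bad rounds is at most
$$\frac8{\eta K}\int_0^{Y_T}\pi(v')\int_{v'}^{4v'/\eta}\frac{dv}v\,dv'=\frac{8\log(4/\eta)}{\eta K}M=\eta M .$$

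*Good rounds.* Take the schedule with $q_t=\theta p_t$ in good rounds and $q_t=0$ elsewhere. The two estimates above give $q_{1:T}\ge\theta(\theta M-M_0)$. Also $m_t\le Y_t$ by induction, because $f_t$ is nondecreasing and, in a good round,
$$m_t\le Y_{t-1}+\theta p_tf_t(Y_{t-1})\le Y_{t-1}+p_tD_t=Y_t.$$
It follows that
$$zM-Y_T\le\frac z{\theta^2}q_{1:T}-m_T+\frac{zM_0}\theta\le\Gamma_T(z/\theta^2)+\frac{zM_0}{\theta}.$$
Finally, $M_0/\theta\le L_T(4+2\log(1+zT))$. ∎

**Proof of Theorem 4.** Write $u=z\mathbf e$ with $\|\mathbf e\|=1$. Then
$$R_T(u)=\sum_tr_t(z-x_t)+z\sum_tg_t\cdot(d_t-\mathbf e).$$
The last term is at most $2^{3/2}z\sqrt{V_T}$. Bound the first by Lemmas 9–11, and use
$$\eta+\theta\Pi_T\le\Pi_T,\qquad\theta^{-2}\le1+\varepsilon,\qquad\Lambda\ge\max(1,\log(1+zT)).$$
This gives the stated bound. At $u=0$ it reads $R_T(0)\le L_T\Pi_T$. ∎

## Appendix B. Facts About $\Gamma_T$

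**Proposition 12.** *Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing, and let $\Theta(m)=\int_0^mdv/\varphi(v)$.*

1. *If $f_t\ge\varphi$ whenever $L_{t-1}>0$, then*
$$\Gamma_T(z)\le\int_0^\infty\Big(\frac z{\varphi(v)}-1\Big)_+dv+zL_T\big(2+\log(1+z)\big).$$
2. *If $\mathbf a=(1,\dots,1)$ and $f_t\le\varphi$ for $t\ge2$, then the schedule $(0,1,\dots,1)$ has $\Theta(m_T)\le T-1$.*

**Proof.** For part 1, fix a schedule with $m_T<\infty$ and consider the terms $q_t(z-f_t(m_{t-1}))$. At most one round has $L_{t-1}=0<a_t$, and at most one has $\varphi(m_{t-1})<z\le\varphi(m_t)$. Together they contribute at most $2zL_T$. Other rounds with $\varphi(m_{t-1})\ge z$ contribute at most zero.

In each remaining round with $q_t>0$, put $m=m_{t-1}$ and $m'=m+q_t\varphi(m)\le m_t$. Using $1/x\ge1-\log x$,
$$\int_m^{m'}\Big(\frac z{\varphi(v)}-1\Big)dv\ge q_t\Big(z\frac{\varphi(m)}{\varphi(m')}-\varphi(m)\Big)\ge q_t\big(z-f_t(m)\big)-zL_T\log\frac{\varphi(m')}{\varphi(m)}.$$
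The intervals $(m,m')$ are disjoint, and $1\le\varphi<z$ on their closures. So the logarithms sum to at most $\log(1+z)$.

For part 2, $\Theta(m_t)-\Theta(m_{t-1})\le(m_t-m_{t-1})/\varphi(m_{t-1})\le1$ for $t\ge2$, and $m_1=0$. ∎

**Lemma 13.** *Let $0<k_1<k$ and $A\ge0$. Suppose that, whenever $\Pi_T<\infty$,*
$$\Gamma_T(z)\le zL_T\big[k_1\sqrt T\log^\gamma(1+Tz)+A\log(e+Tz)\big]\quad\text{for all }z\ge0 .$$
*Then some algorithm guarantees (2) with $X$ replaced by $\Pi_T+N_0$, where $N_0$ depends only on $\gamma,k_1,k,A$.*

**Proof.** Run Algorithm 1 with $\varepsilon$ so small that $k_2=(1+\varepsilon)^{1+\gamma}k_1<k$. Let $z=\|u\|$ and $n=\log(e+Tz)$. Since $\log(1+(1+\varepsilon)x)\le(1+\varepsilon)\log(1+x)$, Theorem 4 gives
$$R_T(u)\le L_T\Pi_T+zL_T\big[k_2\sqrt T\log^\gamma(1+Tz)+C(\sqrt{Tn}+n)\big]$$
for some $C=C(\varepsilon,A)\ge1$. We also have
$$R_T(u)\le R_T(0)+zTL_T\le L_T\Pi_T+zTL_T.\tag{6}$$
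Use the first bound if $n\le T$ and (6) otherwise. This lets us replace $C(\sqrt{Tn}+n)$ by $2C\sqrt{Tn}$. As $\gamma>1/2$, there is an $N_0$ such that $2C\sqrt n\le(k-k_2)\log^\gamma(1+Tz)$ whenever $Tz\ge N_0$. If $Tz<N_0$, apply (6). ∎

## Appendix C. Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** For $X\ge1$, let $\Pi$ equal $X$ on $\mathcal C$ and $\infty$ elsewhere. Then $f_t(m)=X+m/h_t$ if $h_t>0$, and $f_t=\infty$ otherwise. So a schedule with $m_T<\infty$ vanishes where $h_t=0$ and satisfies
$$m_t=(1+q_t/h_t)\,m_{t-1}+Xq_t.\tag{7}$$
Write $M=q_{1:T}$.

*Lower bound.* An algorithm satisfying (2) obeys $\Pi$. Choose $\eta\in(0,1/2]$ with $(k+\eta)/(1-\eta)\le k''$. Take any $\mathbf a$ and $q$ from the definition of $\xi$, and set $y=\sum_tq_t/h_t$ and $z=Xe^y/\eta\ge2$.

By (7), $m_T\le XMe^y=\eta zM$. Theorem 3 and (2) now give
$$(1-\eta)M\le kL_T\sqrt T\log^\gamma(1+Tz)+\eta L_T\le(k+\eta)L_T\sqrt T\log^\gamma(2Tz).$$
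Rearranging,
$$\Big(\frac M{k''L_T\sqrt T}\Big)^{1/\gamma}-y-\log T\le\log X+\log(2/\eta).$$
Take the supremum over $\mathbf a$ and $q$.

*Upper bound.* Assume that $\xi=\xi_{k'}(\mathcal C)_+$ is finite. Choose $\eta\in(0,1)$ with $k'/(1-\eta)<k$, and set $X=e^\xi/\eta$. Fix $\mathbf a\in\mathcal C$, $z\ge0$ and a schedule with $zM>m_T$. Since $m_T\ge XM$, we have $z>X$.

Let $s$ be the first round with $q_{1:s}\ge\eta M$. Then $q_{1:s}\le\eta M+L_T$ and $m_s\ge e^\xi M$. By (7),
$$\sum_{t>s}\log(1+q_t/h_t)\le\log(m_T/m_s)\le\log z-\xi.$$
Define a smaller schedule by $q'_t=0$ for $t\le s$ and $q'_t=h_t\log(1+q_t/h_t)$ for $t>s$. If $h_t=\infty$, read the latter as $q_t$. Then $\sum_tq'_t/h_t\le\log z-\xi$, so the definition of $\xi_{k'}$ gives
$$q'_{1:T}\le k'L_T\sqrt T\log^\gamma(Tz).$$
The inequality $x\le(1+x)\log(1+x)$ gives $q_t-q'_t\le L_T\log(1+q_t/h_t)$ for $t>s$. Therefore
$$(1-\eta)M\le L_T\big[k'\sqrt T\log^\gamma(Tz)+1+\log z\big].$$
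The value of the schedule is at most $zM$. So Lemma 13 applies with $k_1=k'/(1-\eta)$ and $A=2/(1-\eta)$, and yields $X_k\le e^\xi/\eta+N_0$. ∎

**Proof of Corollary 6.** In each case we estimate $\xi_k$ for every $k>0$, then apply Theorem 5 with $k'$ and $k''$ close to $k$. Rounds with $L_{t-1}=0$ contribute at most $L_T$ to $q_{1:T}$.

1. All threats are infinite, so $\xi_k=\max_{T\le N}[(\sqrt T/k)^{1/\gamma}-\log T]$.

2. Let $x=q_{1:T}/L_T\le T$. Then $x/\sqrt T\le\sqrt x$ and $\sum_tq_t/h_t\ge(x-1)/\rho$. Hence
$$\xi_k\le\frac1\rho+\max_{x\ge0}\Big[\Big(\frac x{k^2}\Big)^{1/(2\gamma)}-\frac x\rho\Big].$$
With $\sigma=(\rho/(2\gamma k^2))^{1/(2\gamma-1)}$, the maximum is attained at $x^*=k^2\sigma^{2\gamma}$ and equals $(1-\frac1{2\gamma})\sigma$. Taking $T=\lceil x^*\rceil$ and $a_t=q_t=1$ attains this value up to $O(\log\rho)$.

3. We have $\sum_tq_t/h_t\ge(q_{1:T}/L_T-1)/(\alpha\sqrt T)$, so $\xi_k\le1/k$ when $\alpha\le k$. If $\alpha>k$, choose $\eta\in(0,1)$ with $\alpha\sqrt{1-\eta}>k$. Take all $a_t=1$, and let $q_t$ be the indicator of $t>(1-\eta)T$. For large $T$ this gives
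$$\xi_k\ge\eta\sqrt T\Big(\frac1k-\frac1{\alpha\sqrt{1-\eta}}\Big)-\log T\to\infty.$$

4. The threat is infinite on $J$ and zero elsewhere, so
$$\xi_k=\sup_T\Big[\Big(\frac{|J\cap[1,T]|}{k\sqrt T}\Big)^{1/\gamma}-\log T\Big].$$
This is finite for $\alpha<k$ and infinite for $\alpha>k$. ∎

## Appendix D. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** Put $\beta=2\gamma-1$. For $B\ge1$, define
$$\varphi_B(m)=\inf_{\rho>1}\Big[B\exp\big((\rho/\kappa)^{1/\beta}\big)+m/\rho\Big].$$
Let $m$ be large. If $\rho\ge\kappa\log^\beta m$, the first summand is at least $m$. Otherwise the second is at least $m/(\kappa\log^\beta m)$. For fixed $\eta\in(0,1)$, the choice $\rho=(1-\eta)^\beta\kappa\log^\beta m$ makes the first summand $Bm^{1-\eta}$. Hence, as $m\to\infty$,
$$\varphi_B(m)\sim\frac m{\kappa\log^\beta m},\qquad\Theta_B(m):=\int_0^m\frac{dv}{\varphi_B(v)}\sim\frac\kappa{2\gamma}\log^{2\gamma}m.\tag{8}$$

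*Impossibility.* Suppose (3) holds with $C\ge1$, with or without the prefactor $L_{t-1}^2/V_{t-1}\le1$. Then the algorithm obeys $\Pi_T=C(1+\mathcal E_T)$. On $\mathbf a=(1,\dots,1)$ we have $\Pi_T=O(1)$ and $f_t\le\varphi_{2C}$ for $t\ge2$.

Use the schedule $(0,1,\dots,1)$ and set $z=m_T\ge T-1$. Proposition 12 and (8) give
$$\log z\le(1+o(1))(2\gamma T/\kappa)^{1/(2\gamma)}.$$
Also $\Gamma_T(z)\ge(T-2)z$. Theorem 3 and (3) therefore imply
$$T-2\le k\sqrt T\log^\gamma(1+Tz)+O(1)\le(1+o(1))\,kT\sqrt{2\gamma/\kappa}.$$
Letting $T\to\infty$ gives $\kappa\le2\gamma k^2$.

*Attainability.* Let $\Pi_T=1+\mathcal E_T$, and choose $0<k_1<k$ with $\kappa<2\gamma k_1^2$. This penalty is scale invariant, so we may take $L_T=1$.

Suppose $L_{t-1}>0$ and $b=\rho L_{t-1}$. Then $m/b\ge m/\rho$ and $L_{t-1}^2/V_{t-1}\ge1/T$. It follows that
$$f_t(m)\ge\max\big(1,\varphi_1(Tm)/T\big).$$
With the right side as $\varphi$, the integral in Proposition 12 is at most $z\Theta_1(v_{Tz})$, where $v_x=\inf\{v\ge0:\varphi_1(v)\ge x\}$. By (8), $v_x=x^{1+o(1)}$, so
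$$\Theta_1(v_x)\le k_1^2\log^{2\gamma}(1+x)+O(1)\quad\text{for all }x\ge0.$$
Restoring the scale, there is a constant $A$ with
$$\Gamma_T(z)\le zL_T\big[k_1^2\log^{2\gamma}(1+Tz)+A\log(e+Tz)\big].$$
Theorem 4, with $(1+\varepsilon)^{1+2\gamma}k_1^2\le k^2$, gives (4). For (3), combine the last display with $\Gamma_T(z)\le zTL_T$ and the inequality $\min(T,x+y)\le\sqrt{Tx}+y$ for $x,y\ge0$. This verifies the hypothesis of Lemma 13. ∎

**Proof of Corollary 8.** For $\Pi_T=\sqrt T$ we have $f_t\equiv\sqrt t$. Hence
$$\Gamma_T(z)=\sum_ta_t(z-\sqrt t)_+\le L_Tz^3/3.$$
With unit norms and $T=\lceil z^2\rceil$, this is $(1-o(1))z^3/3$ as $z\to\infty$, while $\sqrt T+\mathcal B_T(u)=o(z^3)$.

For $\Pi_T=1+L_T$ we have $f_t(m)\ge1+2\sqrt m$. Part 1 of Proposition 12 gives
$$\Gamma_T(z)\le z^2/4+zL_T(2+\log(1+z)).$$
With unit norms, letting $b\downarrow1+\sqrt m$ in (1) shows that $f_t(m)\le2+2\sqrt m$. Part 2 then gives $m_T\le(1+o(1))T^2$. At $z=2T$ we obtain $\Gamma_T(z)\ge(1-o(1))z^2/4$, while $\mathcal B_T(u)=o(z^2)$.

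In both cases Theorem 4 gives attainability and Theorem 3 gives impossibility. ∎
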